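# Two Mask Tokens Let a Most-Expressive GNN Sample Any Invariant Joint Label Distribution in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective inference feeds the sampled predictions of a Graph Neural Network (GNN) back into the network. In each round the nodes sample independently, and only one symbol per node survives to the next round. We ask how many rounds are needed to produce an arbitrary isomorphism-invariant joint label distribution. Suppose the number of classes is fixed, the GNN is most-expressive, and it may output two mask tokens besides the labels. We prove that $\Theta(\log(n/\varepsilon))$ rounds are necessary and sufficient, in the worst case over $n$-node graphs, to reach total variation error $\varepsilon$. Our sampler never revises a label and is exact when run to completion. With a single token, samplers that never revise a label need $\Omega(n/\varepsilon)$ rounds. The proof rests on an isolation lemma for optimal transport. The results concern representation, and we make no claim about efficient computation or training.

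## 1 Introduction

Relational learning treats node classification as a joint prediction problem, but a GNN outputs one distribution per node. Better node representations do not close this gap. On a single edge whose ends must take opposite labels, every equivariant classifier treats the two ends alike, so independent predictions violate the constraint at least half of the time.

Collective inference creates dependence by conditioning on earlier predictions (Neville & Jensen, 2000). Hang, Neville & Ribeiro (2020) showed that feeding back *sampled* labels strengthens GNNs limited by the Weisfeiler-Lehman test (WL-GNNs). They also showed that it cannot improve the single-node accuracy of a most-expressive representation. Their stated goal, however, is a joint model, and their theorems do not say which joint distributions repeated sampling can produce, or how quickly.

The usual route to universality gives each node a random identifier with $\Theta(\log n)$ bits, which removes all symmetry at once. Collective inference has no room for identifiers. With a constant alphabet, the state may keep a large automorphism group at every round, and overwriting it may restore symmetries that were already broken. We show that identifiers need not be stored: nodes can draw one bit at a time and forget it after one round.

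**Contributions.** For a most-expressive component and a fixed number of classes, we construct an exact sampler for every invariant distribution on every graph, using two mask tokens (Theorem 2). We prove a matching lower bound on its number of rounds (Theorem 3). For two classes, $M\ge2$ tokens and no revision of labels, the worst-case number of rounds is $\log_M(n/\varepsilon)$ up to an additive 5. On graphs that the WL test identifies, a WL-GNN with global readout can serve as the component (Corollary 1). With fewer than two tokens we do not obtain tight bounds. The table lists what we prove.

| Mask tokens | Labels may be revised | Lower bound | Upper bound |
|---|---|---|---|
| $M\ge2$ | either | $\Omega(1+\log_M(n/\varepsilon))$ | $O(1+\log_M(n/\varepsilon))$ |
| 1 | no | $\Omega(n/\varepsilon)$ | not studied |
| 1 | yes | $\Omega(\log(n/\varepsilon))$ | $O(\log^2(n/\varepsilon))$ |
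| 0 | yes | $\Omega(\log(n/\varepsilon))$ | $O(n\log(n/\varepsilon))$ |

## 2 Problem formulation

Let $G$ be an attributed graph on a set $V$ of $n\ge2$ nodes, with any observed labels counted among the attributes. Its automorphism group $H$ acts on node-indexed vectors by $(gx)_{gv}=x_v$, and $H_x$ denotes the stabilizer of $x$. The classes are $[C]=\{1,\dots,C\}$, with $C\ge2$. A *target* is any $H$-invariant distribution $\mu$ on $[C]^V$. Invariance holds for every model $P(Y\mid G)$ that does not depend on the names of the nodes. Throughout, $0<\varepsilon\le1/2$.

The output alphabet is $\Sigma=[C]\cup\{*_1,\dots,*_M\}$, where the $M$ extra symbols are *mask tokens*. A *collective sampler* starts from a constant state $X^{(0)}\in\Sigma^V$. In round $t$ it draws

$$X^{(t)}_v\sim p^{(t)}_v\big(X^{(t-1)}\big)\qquad\text{independently for all }v\in V,\tag{1}$$

where $p^{(t)}_{gv}(gx)=p^{(t)}_v(x)$ for all $g\in H$. There is no other memory, no shared random seed and no external scheduler. The *error after $T$ rounds* is the total variation distance between $\mu$ and the law of $X^{(T)}$.

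A sampler is *irrevocable* if it starts from a token and never changes a symbol in $[C]$. Such a sampler is *exact* if almost surely every node is eventually labeled and the final labeling has law $\mu$.

A *most-expressive* representation determines the isomorphism class of $(G,x,v)$. The rules allowed in (1) are precisely the functions of such a representation. Choosing a sampler for one graph in each isomorphism class therefore defines an inductive model on all graphs.

Equation (1) is the recursion of Hang et al. with one Monte Carlo sample per iteration and $M$ extra output classes. As in their framework, the parameters may depend on $t$. We allow zero probabilities. To obtain softmax outputs, mix every rule with weight $\delta$ of the uniform distribution, which adds at most $nT\delta$ to the error.

**Hypothesis 1.** *For fixed $C$, a constant number of mask tokens and $O(\log(n/\varepsilon))$ rounds suffice to sample every target with error $\varepsilon$.*

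The difficulty is that many nodes must commit at once, without violating any constraint of $\mu$ and without biasing it. The next section describes how to choose them.

## 3 Proposed framework: *collective unmasking*

The framework maintains a partial labeling $F_t$, whose set of unlabeled nodes is $U_t$. Initially $U_0=V$. To define the rules, we construct $F_t$ jointly with a latent labeling $Y\sim\mu$ that always extends it. The sampler itself never sees $Y$.

**Step 1. Couple the missing labels with fresh tokens.** Given $F_{t-1}=F$, with unlabeled set $U$, let $\nu$ be the conditional law of $Y_U$. Couple $Y_U$ with a vector $R\in[M]^U$ of i.i.d. tokens. For $M\ge C$ we take uniform tokens and an $H_F$-invariant solution of the optimal transport problem

$$\max\ \mathbb E\sum_{v\in U}R_vY_v\qquad\text{subject to }Y_U\sim\nu,\quad R\sim\mathrm{Uniform}([M]^U).\tag{2}$$

For two tokens and more than two classes we use biased tokens and a different score (Theorem 1(b)).

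**Step 2. Commit the settled nodes.** Under a coupling of $Y$ and $R$, node $v$ is *settled to $c$* at $R=r$ if $P(Y_v=c\mid R=r)=1$. Extend $F$ by these labels to obtain $F_t$.

**Step 3. Forget the tokens.** The next iteration conditions on $F_t$ alone.

**Inference.** Round 1 draws tokens at every node. In round $t+1$, the network reads $F_{t-1}$ and $R$ from its input and computes $F_t$. Nodes labeled by $F_t$ output their labels, and the other nodes draw fresh independent tokens.

## 4 Collective inference analysis

*Can a few random bits fix the labels of many nodes with certainty, whatever the target?* Our first theorem shows that they can. The proofs are in the Supplementary Material.

**Theorem 1 (Isolation by optimal transport).** *Let $\Lambda$ be a permutation group on a finite set $U$, and let $\nu$ be a $\Lambda$-invariant distribution on $[C]^U$.*

*(a) For every $M\ge1$ there is a $\Lambda$-invariant coupling of $Y\sim\nu$ with a uniform $R\in[M]^U$ under which each node is unsettled with probability at most $(C-1)/M$.*

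*(b) Let $c$ be a label whose expected number of occurrences is $d>0$. There is a $\Lambda$-invariant coupling of $Y\sim\nu$ with i.i.d., possibly biased, tokens $R\in\{1,2\}^U$ under which the expected number of nodes settled to $c$ is at least*
$$\frac{d}{2\ln(2|U|/d)}.$$

Neither bound depends on the group, and neither requires any independence or mixing property of $\nu$.

### 4.1 Expressive power of collective unmasking

**Theorem 2 (Exact sampling in logarithmically many rounds).** *Let $\mu$ be any target on any graph.*

*(a) For every $M\ge C$ there is an exact irrevocable sampler with $M$ tokens in which each node is still masked after round $t+1$ with probability at most $((C-1)/M)^t$. Its error is at most $\varepsilon$ after*
$$1+\left\lceil\frac{\ln(n/\varepsilon)}{\ln(M/(C-1))}\right\rceil\ \text{ rounds.}$$

*(b) There is an exact irrevocable sampler with two tokens whose error is at most $\varepsilon$ after $1+\lceil 2C\ln(2C)\ln(n/\varepsilon)\rceil$ rounds.*

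For binary labels and $M=2$, each node uses at most two fair bits in expectation. At the other extreme, $M=\lceil(C-1)n/\varepsilon\rceil$ tokens give error $\varepsilon$ from a single draw of random features. Making such features distinct with probability $1-\varepsilon$ would take order $n^2/\varepsilon$ values.

The proof uses nothing about $H$ except that it permutes $V$. The theorem therefore also covers edge labels, and any other finite set of variables with a symmetry group.

On many graphs a weaker component is enough. Say that WL *identifies* $G$ if the test distinguishes $G$ from every non-isomorphic attributed graph. This class contains all forests. By an *optimal WL-GNN with global readout* we mean a representation that determines the stable WL color of the node and the color histogram of the graph.

**Corollary 1.** *On graphs that WL identifies, every collective sampler can be realized with an optimal WL-GNN with global readout as its component.*

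### 4.2 How many rounds are necessary

**Theorem 3 (Lower bounds).** *For every $n\ge2$ there are an $n$-node forest and a target on it such that any collective sampler with $M$ tokens and error at most $\varepsilon$ after $T$ rounds satisfies $T\ge1$ and*
$$(M+C)^T\ge\frac{n}{6\varepsilon}.$$
*If the sampler is irrevocable, then moreover*
$$(C+1)M^T\ge\frac n{6\varepsilon}\quad(M\ge2),\qquad\qquad 1+CT\ge\frac n{6\varepsilon}\quad(M=1).$$

**Corollary 2.** *Fix $C$ and let $M\ge2$. The worst-case number of rounds is $\Theta(1+\log_M(n/\varepsilon))$, whether or not labels may be revised. For irrevocable samplers with $C=2$, it lies between $\log_M(n/\varepsilon)-5$ and $\log_M(n/\varepsilon)+2$.*

Thus bits of state and rounds of inference can be traded against each other. For irrevocable samplers, the second token reduces the number of rounds exponentially.

### 4.3 Samplers with fewer tokens

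If labels may be revised, one of the classes can double as the second token.

**Proposition 1.** *Every target has a collective sampler with one token whose error is at most $\varepsilon$ after $1+\lceil 2C\ln(2Cn/\varepsilon)\ln(n/\varepsilon)\rceil$ rounds.*

With no token, committed and tentative labels look the same. We still obtain universality, with much weaker bounds.

**Proposition 2.** *Let $M=0$.*

*(a) Every target has a collective sampler with error at most $\varepsilon$ after $\lceil8n\ln(n/\varepsilon)\rceil$ rounds.*

*(b) If the target is uniform on one $H$-orbit of labelings, then $O(C\sqrt n\log(1/\varepsilon))$ rounds suffice.*

Part (b) covers prediction of a most probable joint labeling, which is the test-time objective of Hang et al.

## 5 Examples

We report no experiments. Instead we solve (2) in three cases with $C=M=2$. Each gives a familiar algorithm.

**One node.** Let $P(Y=2)=\theta\le1/2$. Token 1 settles the label to 1, and token 2 leaves the conditional probability $2\theta$. The case $\theta\ge1/2$ is symmetric. The sampler compares a stream of fair bits with the binary expansion of $\theta$ (Knuth & Yao, 1976).

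**One edge with opposite labels.** If the tokens differ, the end with token 2 takes label 2 and the other end takes label 1. Otherwise both draw again. This is von Neumann's procedure for extracting a fair coin.

**A clique with exactly $k$ nodes of label 2.** Let $B$ be the set of nodes with token 2. If $|B|\le k$, all nodes in $B$ take label 2. If $|B|\ge k$, all nodes outside $B$ take label 1. This is selection by repeated random halving.

## 6 Related work

**On collective classification.** Our question and the recursion (1) come from Hang et al. (2020). Leaving uncertain nodes unlabeled for a while goes back to Neville & Jensen (2000) and is central to cautious collective classification (McDowell et al., 2009). Theorems 2 and 3 show that it matters whether there are one or two ways of being unlabeled.

**On random features and symmetry breaking.** Identifiers and random features make GNNs universal (Murphy et al., 2019; Abboud et al., 2021). Recent work studies approximation rates and behavior across graph sizes (Gonon et al., 2026; Nerem et al., 2026). Bloem-Reddy & Teh (2020), Srinivasan & Ribeiro (2020) and Lawrence et al. (2025) represent symmetric distributions using continuous noise or a random group element. We take the component as given, and bound the state and the number of rounds needed for joint sampling.

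**On parallel sampling.** Discrete diffusion models (Austin et al., 2021) also use conditionally independent updates, and their factorization error has been studied in detail (see Secchi & Zanella, 2026). Hayakawa et al. (2025) prove a tight error rate of order $1/T$ when each update matches the marginals of a reverse diffusion. Our rules are chosen differently, and their error decays exponentially in $T$. Dai Pra et al. (2012) and Feng et al. (2017) give explicit parallel samplers for Gibbs distributions. Theirs are local and efficient, while ours covers every target without those guarantees.

**On isolation.** The tie-counting step in Theorem 1(a) is the isolation argument of Mulmuley, Vazirani & Vazirani (1987), in the multi-valued form of Klivans & Spielman (2001). Isolation selects some member of a family but does not control its distribution. Adding the dual potential of a transport problem prescribes that distribution exactly. The result resembles Brenier's (1991) theorem that optimal couplings from a continuous source are deterministic. Theorem 1(b) and Proposition 2(b) adapt ideas from the parallel search algorithms of Karp, Upfal & Wigderson (1986; 1988), which use rank and independence oracles and have unrestricted memory.

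## 7 Conclusion

A most-expressive GNN needs no collective inference to predict single labels, but it does need it to predict labels jointly. For a fixed number of classes and two mask tokens, $\Theta(\log(n/\varepsilon))$ rounds are necessary and sufficient in the worst case. We do not know whether logarithmically many rounds also suffice with one token or none when labels may be revised.

## 8 Potential biases and limitations

The sampler reproduces its target, including any bias in it. Its rules are defined by linear programs that can have exponential size. We do not bound the size of a network that implements them, and we do not claim that cross-entropy training finds them.

# Supplementary Material

## A Proof of Theorem 1

*Duality.* Let $\mathcal Y$ be the support of $\nu$. Let $\pi$ be an i.i.d. law on token vectors, and let $s(y,r)$ be a score with $s(gy,gr)=s(y,r)$ for all $g\in\Lambda$. Linear programming duality gives

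$$\max_{Y\sim\nu,\ R\sim\pi}\mathbb E\,s(Y,R)=\min_{\psi:\mathcal Y\to\mathbb R}\Big\{\mathbb E_{R\sim\pi}\max_{y\in\mathcal Y}\big[\psi(y)+s(y,R)\big]-\mathbb E_{Y\sim\nu}\,\psi(Y)\Big\},\tag{3}$$

where the maximum on the left is over couplings. Averaging an optimal coupling over $\Lambda$ preserves its marginals and its value, so there is an invariant optimal coupling.

Fix such a coupling and an optimal $\psi$. The inequality $\psi(Y)+s(Y,R)\le\max_y[\psi(y)+s(y,R)]$ holds pointwise, and by (3) its two sides have the same expectation. Hence

$$Y\in\operatorname*{arg\,max}_{y\in\mathcal Y}\big[\psi(y)+s(y,R)\big]\quad\text{almost surely.}\tag{4}$$

In particular, $v$ is settled at $r$ whenever all maximizers for $r$ agree at $v$.

*Part (a).* Take $\pi$ uniform and $s(y,r)=\sum_ur_uy_u$. Fix $v$ and all tokens other than $r_v$. For each label $a$ that occurs at $v$ in $\mathcal Y$, put

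$$m_a=\max\Big\{\psi(y)+\sum_{u\ne v}r_uy_u:\ y\in\mathcal Y,\ y_v=a\Big\}.$$

These numbers do not depend on $r_v$. If $v$ is unsettled, two different labels maximize $m_a+ar_v$. So $r_v$ is a breakpoint of the function $z\mapsto\max_a(m_a+az)$. This function is the upper envelope of at most $C$ lines with distinct slopes, and it has at most $C-1$ breakpoints. Since $R_v$ is uniform on $[M]$ and independent of the other tokens, the claim follows.

*Part (b).* Identify $R$ with the set $B=\{v:R_v=2\}$, which contains each node independently with probability $p$. Take

$$s(y,B)=|\{v\in B:y_v=c\}|,$$

and let $W(p)$ be the value of (3). Then $W(1)=d$ and $W(p)\le p|U|$. The function $W$ is $|U|$-Lipschitz, because a random set of density $p$ can be turned into one of density $p'$ by changing $|U|\,|p-p'|$ elements in expectation.

Put $p_0=d/(2|U|)$. Then $\int_{p_0}^1W'(p)\,dp\ge d/2$, while $\int_{p_0}^1dp/p=\ln(2|U|/d)$. So there is a point $p\in(p_0,1)$ at which $W$ is differentiable and

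$$pW'(p)\ge\frac d{2\ln(2|U|/d)}.\tag{5}$$

Take the invariant optimal coupling and an optimal $\psi$ for this $p$. Define

$$f(B)=\max_{y\in\mathcal Y}[\psi(y)+s(y,B)],\qquad Q(z)=\mathbb E_zf(B)-\mathbb E_\nu\psi,$$

where $\mathbb E_z$ refers to a random set of density $z$. By (3), the polynomial $Q$ satisfies $Q\ge W$ on $[0,1]$, with equality at $p$. Therefore $Q'(p)=W'(p)$. Differentiating the product measure gives

$$pQ'(p)=p\sum_{v\in U}\mathbb E_p\big[f(B\cup\{v\})-f(B\setminus\{v\})\big]=\mathbb E_p\sum_{v\in B}\big[f(B)-f(B\setminus\{v\})\big].$$

Each term of the last sum lies in $[0,1]$. If some maximizer for $B$ has $y_v\ne c$, then removing $v$ leaves its score unchanged, and the term is zero. By (4), a positive term thus implies that $v$ is settled to $c$. The expected number of such nodes is at least $pW'(p)$, and (5) completes the proof. ∎

## B Proof of Theorem 2

*The latent process.* We construct $(Y,F_t)$ by induction, so that $Y\sim\mu$, $Y$ extends $F_t$, and the joint law is $H$-invariant. This holds when $F_0$ is empty.

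Suppose it holds at $t-1$. Choose one representative $F$ from each $H$-orbit in the support of $F_{t-1}$, and let $U$ be its unlabeled set. If $U$ is empty there is nothing to do. Otherwise, the law of $Y_U$ given $F_{t-1}=F$ is $H_F$-invariant, so Theorem 1 supplies an $H_F$-invariant coupling with i.i.d. tokens. Which part of Theorem 1 we use is specified below. For $gF$, use the image of this coupling under $g$. By $H_F$-invariance, the image does not depend on the choice of $g$.

Draw $R_t$ from the coupling, conditionally on $(F_{t-1},Y)$. Let $F_t=\phi_t(F_{t-1},R_t)$ be the extension of $F_{t-1}$ by the settled labels. The map $\phi_t$ is deterministic and equivariant, and $Y$ extends $F_t$ by the definition of settled. The joint law remains invariant, which completes the induction. By construction,

$$\text{given }F_{t-1}\text{ alone, the coordinates of }R_t\text{ are i.i.d.}\tag{6}$$

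*The sampler.* Let $\tilde F_0$ be empty. In round $t$, the nodes labeled by $\tilde F_{t-1}$ output their labels. The others draw independent tokens $\tilde R_t$ from the law attached to $(t,\tilde F_{t-1})$. Put $\tilde F_t=\phi_t(\tilde F_{t-1},\tilde R_t)$.

The state $X^{(t)}$ displays $(\tilde F_{t-1},\tilde R_t)$, so $\tilde F_t$ is an equivariant function of $X^{(t)}$. This defines an irrevocable sampler of the form (1). On states that occur with probability zero, let every node keep its symbol.

The sampler and the latent process need not have the same law as trajectories, but they agree at each fixed time. Indeed, suppose $\tilde F_{t-1}$ and $F_{t-1}$ have the same law. By (6), so do $(\tilde F_{t-1},\tilde R_t)$ and $(F_{t-1},R_t)$. Applying $\phi_t$ shows the same for $\tilde F_t$ and $F_t$.

Thus $X^{(t+1)}$ has the law of the state that displays $(F_t,R_{t+1})$. That state equals $Y$ whenever $U_t$ is empty. Consequently,

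$$\text{the error after }t+1\text{ rounds is at most }P(U_t\neq\emptyset)\le\mathbb E|U_t|.\tag{7}$$

If $\mathbb E|U_t|\to0$, irrevocability implies that the sampler almost surely reaches a complete labeling and stays there. By (7), that labeling has law $\mu$, so the sampler is exact.

*Part (a).* Use Theorem 1(a) at every step. For each node,

$$P(v\in U_t)\le\frac{C-1}M\,P(v\in U_{t-1}).$$

Iterating this inequality and applying (7) gives both bounds.

*Part (b).* At each representative $F$, choose a label whose conditional expected count on $U$ is $d\ge|U|/C$, and use Theorem 1(b). In expectation, at least $|U|/(2C\ln(2C))$ nodes are settled. Hence

$$\mathbb E|U_t|\le n\exp\Big(-\frac t{2C\ln(2C)}\Big),$$

and (7) gives the bound. ∎

## C Proof of Corollary 1

We use the following theorem of Arvind et al. (2017). Suppose WL identifies the attributed graph $G$, whose adjacency matrix is $A$. Let $D$ be a doubly stochastic matrix with $AD=DA$ that is supported on pairs of nodes with equal attributes. Then $D$ is a convex combination of automorphisms of $G$.

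It suffices to show that the WL representation determines the isomorphism class of $(G,x,v)$. Suppose $(G',x',v')$ has the same representation. Then WL does not distinguish $G'$ from $G$, so we may take $G'=G$.

In both $(G,x)$ and $(G,x')$, each stable color $i$ has the same number $n_i$ of nodes, and each such node has the same number $d_{ij}$ of neighbors of color $j$. Set $D_{uu'}=1/n_i$ if $u$ has color $i$ in $(G,x)$ and $u'$ has color $i$ in $(G,x')$. Set all other entries to zero. Then $D$ is doubly stochastic. For $u$ of color $i$ and $u'$ of color $j$, double counting of edges gives

$$(AD)_{uu'}=d_{ij}/n_j=d_{ji}/n_i=(DA)_{uu'}.$$

So $D$ is a convex combination of automorphisms. Since $D_{vv'}>0$, one of them maps $v$ to $v'$. Its permutation matrix is supported inside the support of $D$, so it also maps $x$ to $x'$. ∎

## D Proof of Theorem 3 and Corollary 2

Let $G$ consist of $k=\lfloor n/2\rfloor\ge n/3$ disjoint edges, plus an isolated node if $n$ is odd, with no attributes. Under $\mu$, each edge independently receives the labels $(1,2)$ or $(2,1)$ with equal probability, and the isolated node receives label 1.

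Call an edge *tied* if its ends carry the same symbol. Swapping the ends of a tied edge is an automorphism that fixes the state. Its two ends therefore draw their next symbols independently from a common distribution $\alpha$ on $\Sigma$.

*General samplers.* Put $f_j=(M+C)^{-j}$. When $j$ rounds remain, give an edge weight $1-f_j$ if it is tied, and weight 1 otherwise. We claim that the probability of ending with no tied edge is at most the product of the weights.

This is clear for $j=0$. Given the current state, different edges are updated independently. So for the inductive step it suffices that the expected next weight of each edge is at most its current weight. For an untied edge this is trivial. For a tied edge with $j+1$ rounds remaining, the expected next weight is

$$1-f_j\sum_{a\in\Sigma}\alpha_a^2\le1-\frac{f_j}{M+C}=1-f_{j+1}.$$

*Irrevocable samplers.* Now define $f_0=1$ and $1/f_{j+1}=M/f_j+C$. Give an edge weight $1-f_j$ if it is tied on a token, 0 if it is tied on a label, and 1 otherwise. An edge tied on a label stays tied. For an edge tied on a token, the Cauchy-Schwarz inequality gives

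$$f_j\sum_{a\notin[C]}\alpha_a^2+\sum_{a\in[C]}\alpha_a^2\ \ge\ \frac1{M/f_j+C}=f_{j+1}.$$

So the same claim holds. Solving the recursion gives $1/f_T=1+CT$ for $M=1$, and $1/f_T\le(C+1)M^T$ for $M\ge2$.

*Conclusion.* All edges are tied at the start, and none is tied under $\mu$. Hence $T\ge1$, and in both cases

$$1-\varepsilon\le(1-f_T)^k\le e^{-kf_T}.$$

Since $\varepsilon\le1/2$, we get $kf_T\le2\varepsilon$, and so $1/f_T\ge n/(6\varepsilon)$. This proves Theorem 3.

For Corollary 2, the lower bounds follow from Theorem 3. For the upper bound, use Theorem 2(a) when $M\ge C^2$, where $M/(C-1)\ge\sqrt M$, and Theorem 2(b) otherwise. When $C=2$, Theorem 2(a) uses at most $\log_M(n/\varepsilon)+2$ rounds, and Theorem 3 gives $T\ge\log_M(n/\varepsilon)-\log_M18\ge\log_M(n/\varepsilon)-5$. ∎

## E Proof of Proposition 1

Repeat the construction of Appendix B with two changes. First, commit only labels smaller than $C$. Second, display the two token values as the symbols $C$ and $*_1$. The state still determines the partial labeling and the tokens, so the comparison between the sampler and the latent process is unchanged.

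For $F$ in the support of $F_t$, let $w_t(F)$ be the conditional expected number of unlabeled nodes $v$ with $Y_v\ne C$. Put $\bar w_t=\mathbb E\,w_t(F_t)$, which is nonincreasing in $t$ and at most $n$.

If $w_t(F)=0$, display $C$ at all unlabeled nodes and commit nothing. Otherwise, some label $c<C$ has expected count at least $w_t(F)/C$ among the unlabeled nodes, and we apply Theorem 1(b) to it.

The function $h(z)=z/(2\ln(2n/z))$, with $h(0)=0$, is increasing and convex on $[0,n]$. Indeed, its derivative is $(L^{-1}+L^{-2})/2$, where $L=\ln(2n/z)$. Theorem 1(b) and Jensen's inequality therefore give

$$\bar w_{t+1}\le\bar w_t-h(\bar w_t/C).$$

As long as $\bar w_t\ge\varepsilon$, the right side is at most $\bar w_t\big(1-1/(2C\ln(2Cn/\varepsilon))\big)$. So $\bar w_t\le\varepsilon$ for $t=\lceil2C\ln(2Cn/\varepsilon)\ln(n/\varepsilon)\rceil$.

In round $t+1$, output the partial labeling and put $C$ at every remaining node. In the latent process, this differs from $Y$ with probability at most $\bar w_t\le\varepsilon$. ∎

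## F Proof of Proposition 2

*A repair round.* Fix a state $x\in[C]^V$ and a random labeling $Y$, and put $\theta=P(Y\ne x)$. If $Y\ne x$, let $J=(v,Y_v)$ for a uniformly chosen node $v$ at which they differ. Otherwise let $J=\emptyset$. Write $a_{v,c}=P(J=(v,c))$, so that $\sum_{v,c}a_{v,c}=\theta$. In a repair round, each node $v$ independently switches to $c$ with probability $a_{v,c}/4$.

The probability that $(v,c)$ is the only switch lies between $3a_{v,c}/16$ and $a_{v,c}$. By the upper bound, the switches can be coupled with $J$, and hence with $Y$, so that $J=(v,c)$ whenever $(v,c)$ is the only switch.

Every switch increases the Hamming distance to $Y$ by at most one, and under this coupling a lone switch decreases it by one. The expected change of distance is therefore at most

$$\frac\theta4-2\cdot\frac{3\theta}{16}=-\frac\theta8.\tag{8}$$

*Part (a).* Let $D_t$ be the least expected Hamming distance over all couplings of $X^{(t)}$ with $Y\sim\mu$. Both marginals are invariant, so some optimal coupling is invariant. At state $x$, perform the repair round for the conditional law of $Y$ given $X^{(t)}=x$. This rule is equivariant, and (8) gives

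$$D_{t+1}\le D_t-\tfrac18P(X^{(t)}\ne Y)\le\Big(1-\frac1{8n}\Big)D_t.$$

The claim follows, because $D_0\le n$ and the error is at most $D_t$.

*Part (b).* Let $O$ be the orbit. The law of $X^{(T)}$ is invariant, so the error equals $P(X^{(T)}\notin O)$.

We may use a controller with memory and its own randomness, provided that in each round, given the past, it draws the next state from an $H_x$-invariant product law. To see this, put $S_0=\mathbf 1_O$, and let $S_{j+1}(x)$ be the maximum of $\mathbb E\,S_j$ over $H_x$-invariant product laws. By induction, $S_j$ is invariant and bounds the success probability of any such controller in $j$ rounds. Choose maximizers at orbit representatives and transport them by $H$. This gives a sampler of the form (1) that attains the bound.

The controller can reach any orbit at Hamming distance $e$ in at most $8e$ expected rounds. It repeats the repair round with $Y$ uniform on the currently nearest points of that orbit, and the bound follows from the drift estimate (8).

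Call $x$ *extendable* if some $y\in O$ agrees with $x$ wherever $x_v\ne C$. Start from the all-$C$ state, and work in stages $c=1,\dots,C-1$. In stage $c$, let $A(x)$ be the set of nodes with label $C$ whose switch to $c$ keeps $x$ extendable. This set is $H_x$-invariant, and it can only shrink as nodes switch. The stage ends when it is empty, which means that every extension has all its labels $c$ already in place. After the last stage, the state lies in $O$.

For one step of a stage, write $A=A(x)$ and give its nodes independent uniform arrival times in $[0,1]$. Scan them in order. Accept a switch if it keeps the state extendable, and reject it otherwise. Let $x_p$ be the state of this scan at time $p$, and put

$$\Delta(p)=\mathbb E|A\setminus A(x_p)|.$$

Every node that has arrived lies outside $A(x_p)$, so $\Delta(p)\ge p|A|$. A node $v$ arriving at time $z\le p$ is rejected with probability at most $P(v\notin A(x_z))\le P(v\notin A(x_p))$. Integrating over $z$ and summing over $v$ shows that the expected number of rejections by time $p$ is at most $p\Delta(p)$.

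By continuity, choose $p$ with $p\Delta(p)=1$. Then $\Delta(p)\ge\sqrt{|A|}$. In one round, switch all nodes that arrive by time $p$, which is a draw from an $H_x$-invariant product law. Then use repair rounds to reach the orbit of $x_p$. The step takes at most $1+8$ rounds in expectation, and it lowers $\sqrt{|A|}$ by at least $\Delta(p)/(2\sqrt{|A|})\ge1/2$ in expectation.

Each stage therefore takes at most $18\sqrt n$ expected rounds. By Markov's inequality, the controller reaches $O$ within $\lceil36C\sqrt n\rceil$ rounds with probability at least $1/2$. On success it holds the state, and on failure it resets to the all-$C$ state in one round. After $\lceil\log_2(1/\varepsilon)\rceil$ attempts, the error is at most $\varepsilon$. ∎
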